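\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}

\title{The optimal sample complexity of temporal difference learning\\ for rare event prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many short trajectories least-squares temporal difference (LSTD) learning needs to predict rare events with \emph{relative accuracy}. For a Markov chain with $n$ states observed at lag $\tau$, Cheng and Weare bounded the relative asymptotic variance of LSTD by a connectivity sum $V$, and showed that $V=O(\tau n^3)$ when jumps have sub-Gaussian tails. We prove that $O(V/\eps^2)$ trajectories give, with any fixed confidence, relative error $\eps$ at \emph{all} states and for \emph{all} nonnegative rewards at once. The bound holds at every sample size and has no logarithmic factor. We also reduce $\tau n^3$ to $n^2$, under a weaker tail assumption, and show that a median of LSTD estimates needs $O(n^2\eps^{-2}\log(1/\delta))$ trajectories for confidence $1-\delta$. No estimator improves on this order, even with adaptive sampling. For heavier tails we find the optimal exponent and the threshold at which polynomial sample complexity is lost. Up to that threshold LSTD needs only polynomially many trajectories, although its relative asymptotic variance can be exponentially large.
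\end{abstract}

\section{Introduction}
Many events that we would like to forecast are absent from the data available for forecasting them. A molecule may change conformation on a timescale far beyond any simulation. Methods that assemble short trajectories into an estimate of long time behavior are now widely used for such problems \citep{WD26}. \citet{CW24} explained their success by showing that the relative variance of temporal difference (TD) learning can be polynomial in the size of a problem whose timescale is exponential.

That explanation concerns the limit of infinite data with the chain held fixed. In this limit the data set is eventually much longer than the timescale of the event, and a limit theorem does not say whether its conclusion applies any earlier. Here we ask: \emph{how many short trajectories does an accurate rare event prediction actually require?} For chains with local transitions the answer is the square of the number of states, however rare the event.

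Let $X_t$ be an irreducible Markov chain on $[n]=\{1,\dots,n\}$ with transition matrix $P$. Fix a nonempty proper subset $D$, and let $T$ be the first time at which $X_t\notin D$. A reward $R:[n]\to[0,\infty)$ has value function
\[
u_R(i)=\E_i\Big[\sum_{t=0}^{T}R(X_t)\Big],\qquad i\in D .
\]
Mean first passage times and committors (exit probabilities) are the main examples.

\subsection{Temporal difference learning from short trajectories}
We use the data model and estimator of \citet{CW24}. The data are $M$ independent trajectories $X_0,\dots,X_{\tau\wedge T}$, where $\tau\ge1$ is the lag time and $X_0$ has a distribution $\mu$ on $D$ with $\mu(k)>0$ for all $k\in D$. For one trajectory, put $Y=X_{\tau\wedge T}$ and
\[
N_j=\sum_{t=0}^{\tau-1}\one\{X_{t\wedge T}=j\}\quad(j\in D),\qquad N_j=\one\{Y=j\}\quad(j\notin D).
\]
Define a $D\times D$ matrix $K$, a $D\times[n]$ matrix $B$, and the Green's function $G$ by
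\[
K(k,\ell)=\prob_k[Y=\ell],\qquad B(k,j)=\E_k[N_j],\qquad G=(I-K)^{-1}.
\]
The Bellman equation reads $u_R=GBR$. Let $M_k$ be the number of trajectories that start at $k$, and form row $k$ of $\tilde K$ and of $\tilde B$ by averaging over those trajectories. The least-squares TD (LSTD) estimator \citep{BB96} is
\[
\tilde u_R=(I-\tilde K)^{-1}\tilde BR .
\]
We measure its accuracy by the \emph{uniform relative error}
\[
\err=\inf\big\{\eps\ge 0:\ |\tilde u_R(i)-u_R(i)|\le\eps\,u_R(i)\text{ for all }i\in D\text{ and all }R\ge0\big\}.
\]
We set $\err=\infty$ if some $M_k$ is zero or $I-\tilde K$ is singular. A bound on $\err$ therefore also guarantees that the estimator exists.

\subsection{Our contributions}
We first recall the results that we improve. Let $S$ be the transition matrix of $X_{t\wedge T}$. For $k\in D$ and $\ell\ne k$, let $Q(k,\ell)$ be the probability that the chain with transition matrix $S^\tau$, started at $k$, visits $\ell$ before returning to $k$. Theorem~1 of \citet{CW24} states that, for fixed $i$ and $R$, $\sqrt M(\tilde u_R(i)-u_R(i))$ is asymptotically centered normal with variance
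\begin{equation}\label{eq:sigma}
\sigma_i^2=\sum_{k\in D}\frac{G(i,k)^2}{\mu(k)}\,\E_k\Big[\Big(\sum_{j}N_jR(j)+u_R(Y)\one\{Y\in D\}-u_R(k)\Big)^2\Big],
\end{equation}
and that
\begin{equation}\label{eq:V}
\frac{\sigma_i^2}{u_R(i)^2}\le V:=\sum_{k\in D}\sum_{\ell\ne k}\frac{\sum_{t=1}^\tau S^t(k,\ell)}{\mu(k)\,Q(k,\ell)^2}.
\end{equation}
Their Theorem~2 bounds this by $O(\tau n^3)$ under coverage, connectivity and sub-Gaussian tail assumptions, and removes the factor $\tau$ from the variance bound when $R$ vanishes on $D$. We strengthen these results in three ways.
\begin{enumerate}
\item \emph{Finite samples and uniformity.} With no additional assumption, $\prob[\err>\eps]\lesssim V/(M\eps^2)$ for every $M$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:V}). Controlling all states and rewards together costs only a universal constant.
\item \emph{The optimal order.} Under weaker assumptions than theirs, $\tau n^3$ can be replaced by $n^2$, both in the asymptotic variance and at finite sample size. A median of LSTD estimates needs $O(n^2\eps^{-2}\log(1/\delta))$ trajectories (Theorem~\ref{thm:rare}). A matching lower bound holds for all estimators (Proposition~\ref{prop:nn}).
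\item \emph{The tail threshold.} Our tail assumption is a moment condition of order $\gamma$. For $1<\gamma\le2$ the optimal sample size has order $(n/\eps)^{\gamma/(\gamma-1)}\log(1/\delta)$, unless $\eps$ is exponentially small. At $\gamma=1$ it is at least exponential in $n$ (Theorem~\ref{thm:rare} and Proposition~\ref{prop:jump}).
\end{enumerate}

\subsection{Related work}
\citet{CR23} compare TD and Monte Carlo through their asymptotic variances. Finite sample guarantees for tabular policy evaluation are given by \citet{KPRWJ21} for a generative model, by \citet{MQ} for complete trajectories, and by \citet{Peng26} for a single trajectory. These results control absolute error and depend polynomially on an effective horizon. For instance, the sample size condition of \citet{MQ} grows with its cube. For rare events the horizon can be exponential in $n$. We know of no earlier improvement of the relative error bounds of \citet{CW24}.

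Entrywise perturbation theory also avoids the horizon. \citet{OC93} showed that relative errors of size $\eta$ in the transition probabilities cause relative errors of order $n\eta$ in the invariant distribution. \citet{TVW15} obtained sharp bounds in terms of probabilities like $Q$. Deterministic bounds must allow the errors in all rows to align. For a nearest neighbor chain they call for accuracy $\eps/n$ in each row, and hence for order $n^3/\eps^2$ samples. Reaching $n^2/\eps^2$ requires cancellation between rows.

Our proof combines several classical tools. Fluctuations of determinants under edge sampling have been studied in connection with spanning tree counts \citep{Jan94,DPPR17}. Bounding an expansion in minors by Hadamard's inequality is the method of \citet{Fre03}. We also use symmetrization, hypercontractivity \citep{Bon70}, chaining \citep{Dud67}, random nets \citep{HW87}, and medians of independent estimates \citep{JVV86}. The lower bounds use the two point method \citep{Tsy09}. The new ingredients are Lemmas~\ref{lem:chain} and~\ref{lem:det}, which adapt chaining and Fredholm's expansion to the Green's function of a possibly nonreversible chain.

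\subsection{Notation}
We set $Q(k,k)=1$ and $T_\ell=\min\{t>0:X_t=\ell\}$. The $j$th standard basis vector is $e_j$, and $u_j=GBe_j$ is the value function of the reward $e_j$. A \emph{potential} is a vector $h=Gf$ with $f\ge0$, extended by zero outside $D$. Every $u_R$ is a potential. Inequalities between matrices are entrywise. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. We use the convention $0/0=0$.

\section{An upper bound for uniform relative error}\label{sec:upper}
Our bound is stated in terms of the influence of one trajectory. For a trajectory that starts at $k$, define
\[
\theta_j=\frac{G(k,k)\,N_j}{u_j(k)},\qquad
\Gamma=\frac1{Q(k,Y)}+\Big(\sum_{j\in[n]}\theta_j^2\Big)^{1/2}.
\]
The first term of $\Gamma$ accounts for the endpoint of the trajectory, and the second for the rewards it can collect. Note that $\Gamma\ge1$. Since $B(k,j)\le u_j(k)$, we have $N_j=0$ almost surely when $u_j(k)=0$.

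\begin{thm}\label{thm:main}
There is a universal constant $C_0$ such that, for all $M\ge1$, $0<\eps\le1$ and $1<\gamma\le2$,
\begin{equation}\label{eq:main}
\prob[\err>\eps]\le\frac{C_0}{M^{\gamma-1}\eps^\gamma}\sum_{k\in D}\frac{\E_k[\Gamma^\gamma]}{\mu(k)^{\gamma-1}}.
\end{equation}
The moments of $\Gamma$ satisfy
\begin{equation}\label{eq:Gamma}
\E_k[\Gamma^\gamma]\le12\sum_{\ell\ne k}\frac{\prob_k[T_\ell\le\tau\wedge T]}{Q(k,\ell)^\gamma}.
\end{equation}
If, for each $k\in D$, $\Gamma$ is bounded by a constant $\bar\Gamma_k$ on trajectories started at $k$, then also
\begin{equation}\label{eq:gauss}
\prob[\err>\eps]\le C_0\exp\Big(-\frac{M\eps^2}{C_0\sum_{k\in D}\bar\Gamma_k^2/\mu(k)}\Big).
\end{equation}
\end{thm}

Taking $\gamma=2$ and using $\prob_k[T_\ell\le\tau\wedge T]\le\sum_{t=1}^\tau S^t(k,\ell)$ gives a direct comparison with \eqref{eq:V}.

\begin{cor}\label{cor:V}
For all $M\ge1$ and $0<\eps\le1$, we have $\prob[\err>\eps]\le 12\,C_0V/(M\eps^2)$.
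\end{cor}

Thus the error scale $\sqrt{V/M}$ suggested by the central limit theorem is valid as soon as it is small. No higher order term involving the escape time has to decay first. Because $\err$ is uniform, the reward may even be chosen after looking at the data.

The escape time is eliminated by the following lemma. Parts (a) and (b) are a form of Lemma~2 of \citet{CW24}. We give a short proof in Appendix~\ref{app:pot}.

\begin{lem}\label{lem:pot}
Let $h$ be a potential, $i,k\in D$ and $\ell\in[n]$. Then
\begin{enumerate}
\item[(a)] $G(i,k)\,h(k)\le G(k,k)\,h(i)$;
\item[(b)] $G(k,k)\,Q(k,\ell)\,|h(\ell)-h(k)|\le h(k)$;
\item[(c)] $G(k,\ell)\ge G(k,k)Q(k,\ell)$ if $\ell\in D$, and $u_\ell(k)=G(k,k)Q(k,\ell)$ if $\ell\notin D$.
\end{enumerate}
\end{lem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, using two observations. First, each trajectory changes a single row of $\tilde K$. The error in the Green's function is therefore a ratio of two polynomials that are affine in the contribution of each trajectory, and Lemma~\ref{lem:pot} controls their coefficients at every order. Second, a path from $i$ to $j$ can be cut at its first and last visits to a random set of states. This reduces the error at $(i,j)$ to errors within that set, plus a small contribution from the two ends of the path. Repeating the reduction on smaller and smaller sets avoids a union bound over states.

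\section{Examples}\label{sec:examples}
Two examples show what any rare event bound must allow for. In both, $n\ge12$, $D=\{2,\dots,n-1\}$ and $R=e_n$, so that $u=u_R$ is the committor. We take $0<\eps\le1/8$ and $0<\delta<1/4$.

The lower bounds apply to any procedure that observes $M$ trajectories and outputs a number $\hat u$. The procedure may be randomized, and may choose each starting state after seeing the earlier trajectories. We call it \emph{accurate} for a chain if $|\hat u-u(2)|\le\eps u(2)$ with probability at least $1-\delta$. The claims in this section are proved in Appendix~\ref{app:examples}.

\medskip\noindent\textbf{A nearest neighbor chain.}
Let $P_0$ be the three well chain from the experiments of \citet{CW24}:
\[
P_0(k,k\pm1)=\frac{\nu(k\pm1)}{2(\nu(k)+\nu(k\pm1))},\qquad
\nu(k)=\exp\Big[\frac{n-1}{4\pi}\cos\frac{4\pi(k-1)}{n-1}\Big],
\]
for $k\pm1\in[n]$, with the remaining mass on the diagonal. Obtain $P_0'$ by moving a fraction $\eta=32\eps/n$ of each entry $P_0(k,k-1)$, $k\in D$, to the diagonal. To cover all lag times, put $P=I+(P_0-I)/\tau$ and $P'=I+(P_0'-I)/\tau$.

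\begin{prop}\label{prop:nn}
For every $\tau\ge1$, a procedure that is accurate for both $P$ and $P'$ has
\[
M\ge\frac{n^2}{1024\,\eps^2}\log\frac1{4\delta}.
\]
For $\tau=1$ and every $\mu$, the chain $P_0$ has $\sigma_2^2/u(2)^2\ge(\lfloor n/2\rfloor-1)^2$.
\end{prop}

The difficulty is that a change of order $\eps/n$ in every row changes $u(2)$ by a relative amount of order $\eps$. When $\tau=1$ both chains have $\Gamma\le25$. By \eqref{eq:gauss}, plain LSTD with uniform $\mu$ then matches the lower bound up to a universal constant for $\delta\le1/8$.

\medskip\noindent\textbf{Effect of long jumps.}
Now let $\tau=1$ and $1\le\gamma\le2$. Under $P_*$, each $k\in D$ moves to $k+1$, to $2$, and to $1$ with probabilities $1/4$, $1/4$, and $1/2$. States $1$ and $n$ move to $2$. For $2\le m\le n-2$ and $0<q\le4^{-\gamma m}$, obtain $P_{m,q}$ by transferring probability $q$ from the move $k\to1$ to the jump $k\to k+m$, for each $2\le k\le n-m$.

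\begin{prop}\label{prop:jump}
There are $m$ and $q$ as above such that a procedure that is accurate for both $P_*$ and $P_{m,q}$ has
\[
M\ge\frac18\min\Big\{\Big(\frac n{6\eps}\Big)^{\gamma/(\gamma-1)},\,2^n\Big\}\log\frac1{4\delta}.
\]
For $\gamma=1$ the minimum is read as $2^n$. Moreover, the chain with $m=n-2$ and $q=4^{-\gamma m}$ has $\sigma_2^2/u(2)^2\ge4^{(2-\gamma)(n-2)}/16$ for every $\mu$.
\end{prop}

For $\gamma<2$ the last chain has exponentially large relative asymptotic variance. We will see that LSTD nevertheless needs only polynomially many trajectories when $\gamma>1$. The variance is dominated by a jump that a data set of polynomial size is very unlikely to contain, and that contributes little to the committor.

\section{Rare event assumptions and optimal upper bound}\label{sec:rare}
We keep the coverage assumption of \citet{CW24}.

\begin{asmp}[Coverage]\label{as:mu}
There is $\alpha>0$ such that $\mu(k)\ge\alpha/n$ for all $k\in D$.
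\end{asmp}

We also use their minorizing graph. Given $0<c<1$, draw an edge from $k\in D$ to $\ell\in[n]$ if $S^\tau(k,\ell)\ge c$. Let $d(k,\ell)$ be the length of a shortest directed path, with $d(k,k)=0$ and $d(k,\ell)=\infty$ if there is no path. As they observe, following a shortest path gives
\begin{equation}\label{eq:Qd}
Q(k,\ell)\ge c^{\,d(k,\ell)}.
\end{equation}

\begin{asmp}[Jump moment of order $\gamma$]\label{as:mom}
There is $\Lambda\ge1$ such that $\E_k\big[c^{-\gamma d(k,X_{t\wedge T})}\big]\le\Lambda$ for all $k\in D$ and $1\le t\le\tau$.
\end{asmp}

\citet{CW24} assume instead that $d(k,\ell)$ is finite for all $k\in D$ and $\ell\in[n]$, and that $S^t(k,\ell)\le Ce^{-\beta d(k,\ell)^2}$ for $\ell\ne k$ and $t\le\tau$. Each state has at most $1/c$ outgoing edges, so at most $c^{-r}$ states lie at distance $r$ from it. Their assumptions therefore imply Assumption~\ref{as:mom} with $\gamma=2$ and
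\[
\Lambda=1+C\sum_{r\ge1}c^{-3r}e^{-\beta r^2},
\]
which depends on neither $n$ nor $\tau$. This counting already improves their bound on $V$ to $O(\tau n^2)$. The next theorem removes $\tau$, allows heavier tails, and holds at finite sample size.

\begin{thm}\label{thm:rare}
Let Assumptions~\ref{as:mu} and~\ref{as:mom} hold with $1<\gamma\le2$. Put $\kappa=8\Lambda^2/c$, and let $0<\eps\le1$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] For every $M\geq 1$,
\[
\prob[\err>\eps]\le\frac{C_0}{(\alpha M)^{\gamma-1}}\Big(\frac{\kappa n}\eps\Big)^{\gamma}.
\]
\item[(b)] Take an odd number, at least $8\log(1/\delta)$, of independent batches, each with at least
\[
\frac{(4C_0)^{1/(\gamma-1)}}{\alpha}\Big(\frac{\kappa n}\eps\Big)^{\gamma/(\gamma-1)}
\]
trajectories. Let $\bar u_R(i)$ be the median of their LSTD estimates, counting undefined estimates as zero. With probability at least $1-\delta$, $|\bar u_R(i)-u_R(i)|\le\eps u_R(i)$ for all $i\in D$ and $R\ge0$.
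\item[(c)] If $\gamma=2$, then $\sigma_i^2/u_R(i)^2\le\kappa^2n^2/\alpha$ for all $i\in D$ and $R\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
We show that $\E_k[\Gamma^\gamma]\le\kappa^\gamma$. By Lemma~\ref{lem:pot}(c) and the inequality $u_j(k)\ge G(k,j)B(j,j)$,
\begin{equation}\label{eq:theta}
\theta_j=\frac{\one\{Y=j\}}{Q(k,j)}\quad(j\notin D),\qquad
\theta_j\le\frac{N_j}{B(j,j)\,Q(k,j)}\quad(j\in D).
\end{equation}
Expanding the square and using the Markov property gives, for $j\in D$,
\begin{equation}\label{eq:N2}
\E_j[N_j^2]\le2\sum_{0\le t\le t'<\tau}S^t(j,j)S^{t'-t}(j,j)\le2B(j,j)^2.
\end{equation}
Neither \eqref{eq:theta} nor \eqref{eq:N2} uses the assumptions.

Now let $j\in D\setminus\{k\}$ have $d(k,j)<\infty$. By Assumption~\ref{as:mom}, the trajectory almost surely visits no state at infinite distance. Let $y$ precede $j$ on a shortest path from $k$, and set $\Omega=\{z\in D:c^{d(y,z)}\ge c/(2\Lambda)\}$. For $0\le t<\tau$, Markov's inequality gives $S^{\tau-t}(y,D\setminus\Omega)\le c/2$. Hence
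\[
c\le S^\tau(y,j)=\sum_{z\in D}S^{\tau-t}(y,z)S^t(z,j)\le\frac c2+\sum_{z\in\Omega}S^t(z,j).
\]
Summing over $t$ gives $\sum_{z\in\Omega}B(z,j)\ge\tau c/2$. For $z\in\Omega$, Lemma~\ref{lem:pot}(c) and \eqref{eq:Qd} give
\[
G(k,z)\ge G(k,k)\,c^{d(k,j)-1+d(y,z)}\ge G(k,k)\,\frac{c^{d(k,j)}}{2\Lambda}.
\]
Thus $u_j(k)=\sum_zG(k,z)B(z,j)\ge G(k,k)\,\tau c^{d(k,j)+1}/(4\Lambda)$. Bounding the Euclidean norm of $\theta$ by the sum of its entries, we obtain
\[
\Gamma\le2c^{-d(k,Y)}+\frac{N_k}{B(k,k)}+\frac{4\Lambda}{c\tau}\sum_{t=1}^{\tau-1}c^{-d(k,X_{t\wedge T})}.
\]
By Minkowski's inequality, $\|\Gamma\|_\gamma\le2\Lambda+\sqrt2+4\Lambda^2/c\le\kappa$.

Part (a) now follows from \eqref{eq:main}. In (b), each batch has $\err\le\eps$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the batches do so with probability at least $1-\delta$, and then every median is accurate.

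For (c), note that $G(k,k)\sum_jN_jR(j)=\sum_j\theta_ju_j(k)R(j)\le u_R(k)\max_j\theta_j$. Together with Lemma~\ref{lem:pot}(b), this bounds the absolute value of the expression squared in \eqref{eq:sigma} by $\Gamma u_R(k)/G(k,k)$. Lemma~\ref{lem:pot}(a) then gives $\sigma_i^2\le u_R(i)^2\sum_k\E_k[\Gamma^2]/\mu(k)$.
\end{proof}

The chains of Proposition~\ref{prop:nn} satisfy Assumption~\ref{as:mom} with $\gamma=2$ and universal $c$ and $\Lambda$, at every lag. At $\tau=1$ they also satisfy the connectivity and tail assumptions of \citet{CW24}. The chains of Proposition~\ref{prop:jump} satisfy Assumption~\ref{as:mom} with $c=1/4$ and $\Lambda=17$. These facts are checked in Appendix~\ref{app:examples}.

It follows that the order $n^2$ in (c) is optimal, and so is the sample size $n^2\eps^{-2}\log(1/\delta)$ in (b) for $\gamma=2$. For $1<\gamma<2$, the dependence of (b) on $n$, $\eps$ and $\delta$ is optimal whenever $(n/\eps)^{\gamma/(\gamma-1)}\le2^n$. No polynomial bound is possible at $\gamma=1$.

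\section{Conclusions and future work}
We have shown that the efficiency of LSTD for rare events holds at polynomial sample sizes, uniformly over states and rewards. For local chains the optimal number of trajectories is quadratic in the number of states. With heavier tails the exponent rises to $\gamma/(\gamma-1)$, and the asymptotic variance no longer measures the difficulty of the problem.

Our optimality statements concern the worst case over a class of chains. Particular chains may be much easier, and we have not optimized $C_0$ or the dependence on $c$ and $\Lambda$. The lower bound for $\gamma<2$ is proved only at $\tau=1$. Our proof uses independence of the trajectories, so it does not cover segments cut from one long run. Continuous state spaces and online TD, both raised by \citet{CW24}, are also outside its scope.

\begin{thebibliography}{99}
\bibitem[Bonami(1970)]{Bon70} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 1970.
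\bibitem[Bradtke and Barto(1996)]{BB96} S.~J. Bradtke and A.~G. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22, 1996.
\bibitem[Cheikhi and Russo(2023)]{CR23} D.~Cheikhi and D.~Russo. On the statistical benefits of temporal difference learning. \emph{ICML}, 2023.
\bibitem[Cheng and Weare(2024)]{CW24} X.~Cheng and J.~Weare. The surprising efficiency of temporal difference learning for rare event prediction. \emph{NeurIPS}, 2024. arXiv:2405.17638.
\bibitem[Dudley(1967)]{Dud67} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 1967.
\bibitem[Durfee et~al.(2017)]{DPPR17} D.~Durfee, J.~Peebles, R.~Peng, and A.~B. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. \emph{FOCS}, 2017. arXiv:1705.00985.
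\bibitem[Fredholm(1903)]{Fre03} I.~Fredholm. Sur une classe d'\'equations fonctionnelles. \emph{Acta Math.}, 27, 1903.
\bibitem[Haussler and Welzl(1987)]{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem[Janson(1994)]{Jan94} S.~Janson. The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. \emph{Combin. Probab. Comput.}, 3, 1994.
\bibitem[Jerrum et~al.(1986)]{JVV86} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 43, 1986.
\bibitem[Khamaru et~al.(2020)]{KPRWJ21} K.~Khamaru, A.~Pananjady, F.~Ruan, M.~J. Wainwright, and M.~I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337, 2020.
\bibitem[Mou and Qian(2024)]{MQ} W.~Mou and J.~Qian. Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731, first version 2024.
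\bibitem[O'Cinneide(1993)]{OC93} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65, 1993.
\bibitem[Peng(2026)]{Peng26} Y.~Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.
\bibitem[Thiede et~al.(2015)]{TVW15} E.~Thiede, B.~Van Koten, and J.~Weare. Sharp entrywise perturbation bounds for Markov chains. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem[Tsybakov(2009)]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Weare and Dinner(2026)]{WD26} J.~Weare and A.~R. Dinner. Machine learning kinetics from molecular dynamics data. arXiv:2609.17736, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:pot}}\label{app:pot}
\begin{proof}
We work with the chain whose transition matrix is $S^\tau$. Let $F(x,y)$ be the probability that it visits $y$ at some time $t\geq 0$ when started at $x$. For $x,y\in D$, the strong Markov property gives $G(x,y)=F(x,y)G(y,y)$ and $h(x)\ge F(x,y)h(y)$. This proves (a).

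Parts (b) and (c) are trivial if $\ell=k$, so assume $\ell\ne k$. Let $g$ be the expected number of visits to $k$ before reaching $\ell$, starting from $k$. Decomposing at the last of these visits gives $F(k,\ell)=gQ(k,\ell)$.

If $\ell\notin D$, then $g=G(k,k)$, $u_\ell(k)=F(k,\ell)\le1$ and $h(\ell)=0$. Both claims follow.

If $\ell\in D$, then $G(k,\ell)/G(k,k)$ is the expected number of visits to $\ell$ before returning to $k$. This is at least $Q(k,\ell)$, which proves (c). For (b) we may assume $Q(k,\ell)>0$. Both $h(\ell)$ and $h(k)$ lie between $F(\ell,k)h(k)$ and $h(k)/F(k,\ell)$. Since $G(k,k)=g+F(k,\ell)F(\ell,k)G(k,k)$,
\[
G(k,k)\,|h(\ell)-h(k)|\le h(k)\,\frac{G(k,k)\big(1-F(k,\ell)F(\ell,k)\big)}{F(k,\ell)}=\frac{h(k)\,g}{F(k,\ell)}=\frac{h(k)}{Q(k,\ell)}.\qedhere
\]
\end{proof}

\section{Properties of the Markov chains in Section \ref{sec:examples}}\label{app:examples}
Suppose two chains have committors with $u(2)\le(1-2\eps)u'(2)$. Suppose also that, from every starting state, the Kullback--Leibler divergence between their trajectory laws (in one fixed order) is at most $\lambda$. By the chain rule, the divergence between the laws of all the observations of an adaptive procedure is at most $M\lambda$. Since $(1+\eps)u(2)<(1-\eps)u'(2)$, a procedure that is accurate for both chains yields a test with both error probabilities at most $\delta$. By the Bretagnolle--Huber inequality \citep[Chapter~2]{Tsy09}, the error probabilities of any test sum to at least $\frac12e^{-M\lambda}$. Therefore
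\begin{equation}\label{eq:twopoint}
M\ge\frac1\lambda\log\frac1{4\delta}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:nn}]
Neighboring values of $\nu$ have ratio between $1/e$ and $e$. For $k\in D$ this gives $1/8\le P_0(k,k\pm1)\le3/8$ and $P_0(k,k)\ge1/4$. The committors of $P$ and $P'$ do not depend on $\tau$. Solving the Bellman equation for the increments of the committor gives
\begin{equation}\label{eq:bd}
\frac1{u(2)}=\sum_{j=1}^{n-1}\varrho_j,\qquad\varrho_j=\prod_{k=2}^j\frac{P_0(k,k-1)}{P_0(k,k+1)}\ \propto\ \frac1{\nu(j)}+\frac1{\nu(j+1)}.
\end{equation}
Since $\nu(n+1-k)=\nu(k)$, we have $\varrho_{n-j}=\varrho_j$. The indices $j\ge n/2$ therefore carry at least half of the sum. Passing to $P_0'$ multiplies $\varrho_j$ by $(1-\eta)^{j-1}$, so
\[
\frac{u(2)}{u'(2)}\le\frac{1+e^{-\eta n/4}}2=\frac{1+e^{-8\eps}}2\le1-2\eps.
\]
Put $x=P_0(k,k-1)$. The divergence of $P_0'(k,\cdot)$ from $P_0(k,\cdot)$ is at most the $\chi^2$ divergence, which is at most $\eta^2(x+4x^2)\le\eta^2$. By convexity, the divergence of $P'(k,\cdot)$ from $P(k,\cdot)$ is at most $\eta^2/\tau$. So \eqref{eq:twopoint} applies with $\lambda=\eta^2$.

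When $\tau=1$ and all nearest neighbor moves from $D$ have been observed, $\tilde u(2)$ is given by \eqref{eq:bd} with empirical frequencies in the products. The empirical values of $\log(P_0(k,k-1)/P_0(k,k+1))$ are asymptotically independent and normal, with asymptotic variances
\[
\frac1{\mu(k)}\Big(\frac1{P_0(k,k-1)}+\frac1{P_0(k,k+1)}\Big)\ge\frac4{\mu(k)}.
\]
The derivative of $-\log u(2)$ in the $k$th of these is $\sum_{j\ge k}\varrho_j/\sum_j\varrho_j$, which is at least $1/2$ for $k\le n/2$. The delta method and the Cauchy--Schwarz inequality give
\[
\frac{\sigma_2^2}{u(2)^2}\ge\sum_{k=2}^{\lfloor n/2\rfloor}\frac1{\mu(k)}\ge(\lfloor n/2\rfloor-1)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jump}]
By Lemma~\ref{lem:pot}(c), $u(2)=G(2,2)Q(2,n)$. Under $P_*$, $Q(2,n)=4^{-(n-2)}$. Passing to $P_{m,q}$ does not decrease $K$, and hence does not decrease $G(2,2)$. It creates $n-m-1$ increasing paths from $2$ to $n$ with exactly one long jump, each of probability $q4^{-(n-2-m)}$. Thus
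\[
u'(2)/u(2)\ge1+(n-m-1)\,q\,4^m .
\]
Put $x=6\eps/n\le1/16$. Let $m$ be the largest integer with $m\le n/2-1$ and $4^{(\gamma-1)m}\le1/x$, and let $q=x4^{-m}$. Then $m\ge2$, $q\le4^{-\gamma m}$, and $u(2)/u'(2)\le1/(1+3\eps)\le1-2\eps$. The divergence of a row of $P_*$ from the same row of $P_{m,q}$ is at most $-\frac12\log(1-2q)\le2q$.

By maximality of $m$, either $m>n/2-2$, or $\gamma>1$ and $4^{m+1}>x^{-1/(\gamma-1)}$. In the first case $1/q\ge2^n$. In the second, $1/q\ge x^{-\gamma/(\gamma-1)}/4$. Now apply \eqref{eq:twopoint} with $\lambda=2q$.

Finally, let $m=n-2$ and $q=4^{-\gamma m}$. Every step leaves $D$ with probability at least $1/2$, so $G(2,2)\le2$. Also $u(2)=G(2,2)(4^{-m}+q)\le2\cdot4^{-m}G(2,2)\le1/2$. Keeping only $k=2$ and $Y=n$ in \eqref{eq:sigma} gives $\sigma_2^2\ge G(2,2)^2q/4$. Hence $\sigma_2^2/u(2)^2\ge q4^{2m}/16$.
\end{proof}

\begin{proof}[Verification of the assumptions]
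In the first example $\eta\le1/3$, so every nearest neighbor move from $D$ has probability at least $1/12$ under $P_0$ and $P_0'$. At $\tau=1$ the assumptions of \citet{CW24} therefore hold with $c=1/12$, $\beta=1$ and $C=e$, and \eqref{eq:theta} gives $\Gamma\le12+1+12$.

For general $\tau$, at each time the chain takes a step of $P_0$ (or $P_0'$) with probability $1/\tau$ and otherwise stays put. Exactly one step is taken during $\tau$ times with probability at least $1/e$. So $S^\tau(k,k\pm1)\ge1/(12e)>1/33$. With $c=1/33$, the distance $d(k,X_{t\wedge T})$ is at most the number of steps taken. Hence $\E_k[c^{-2d(k,X_{t\wedge T})}]\le(1+c^{-2}/\tau)^\tau\le\exp(c^{-2})$.

In the second example take $c=1/4$. Long jumps have distance $m$ and all other moves have distance at most one. The moment in Assumption~\ref{as:mom} is therefore at most $4^\gamma+q4^{\gamma m}\le17$.
\end{proof}

\section{Proofs of main results}\label{app:main}
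\begin{proof}[Proof of \eqref{eq:Gamma} in Theorem \ref{thm:main}]
Let $\Sigma$ be the sum in \eqref{eq:Gamma}. For $\ell\ne k$ we have $Q(k,\ell)\le1-K(k,k)$ and $\prob_k[T_\ell\le\tau\wedge T]\ge S^\tau(k,\ell)$. It follows that $\Sigma\ge1$ and $\E_k[Q(k,Y)^{-\gamma}]\le1+\Sigma$. For $j\in D$, the strong Markov property, \eqref{eq:N2} and Jensen's inequality give
\[
\E_k[N_j^\gamma]\le\prob_k[N_j\ge1]\,\E_j[N_j^\gamma]\le2\,\prob_k[N_j\ge1]\,B(j,j)^\gamma .
\]
By \eqref{eq:theta}, $\sum_j\E_k[\theta_j^\gamma]\le2+2\Sigma$, where the first term accounts for $j=k$. Since $\Gamma^\gamma\le2\big(Q(k,Y)^{-\gamma}+\sum_j\theta_j^\gamma\big)$, we get $\E_k[\Gamma^\gamma]\le6+6\Sigma\le12\Sigma$.
\end{proof}

\subsection{Path decompositions and chaining}
A path is a finite sequence $x_0,\dots,x_m$ in $D$, with $m\geq 0$. Its weight is $\prod_{t=1}^m K(x_{t-1},x_t)$, so that $G(i,j)$ is the total weight of the paths from $i$ to $j$. For $L\subseteq D$, let $G_L(i,j)$ be the weight of those that avoid $L$, endpoints included, and let $G^L=G-G_L$.

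For $z\in L$, let $H_L(i,z)$ be the weight of the paths from $i$ to $z$ that meet $L$ only at their last position. Let $H_L^*(z,j)$ be the weight of the paths from $z$ to $j$ that meet $L$ only at their first position. Both are zero for $z\notin L$. Cutting at the first or last visit to $L$ gives
\begin{equation}\label{eq:cut}
G^L=H_LG=GH_L^*.
\end{equation}
In particular, the columns of $G^L$ are potentials.

The \emph{head} of a path is the set of states it visits before its first visit to $L$. Its \emph{tail} is the set of states it visits after its last visit to $L$. If the path avoids $L$, both consist of all its states. Draw a path from $i$ to $j$ with probability proportional to its weight, and let $b_{ij}^L(z)$ be the probability that $z$ is in its head or tail. Set $b_{ij}^L=0$ if $G(i,j)=0$.

For $k\notin L$, the paths from $i$ to $j$ with $k$ in their head have total weight $G_L(i,k)G(k,j)/G_L(k,k)$. Hence, for every $k\in D$,
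\begin{equation}\label{eq:head}
\frac{G_L(i,k)\,G(k,j)}{G(k,k)}\le G(i,j)\,b_{ij}^L(k).
\end{equation}
For $\Omega\subseteq D\setminus L$, cutting at the last visit to $L\cup\Omega$ gives
\begin{align}
G_L(x,j)&=\sum_{z\in\Omega}G_L(x,z)H^*_{L\cup\Omega}(z,j)&&(x\in L\cup\Omega),\label{eq:last}\\
G(i,z)H^*_{L\cup\Omega}(z,j)&\le G(i,j)\,b_{ij}^L(z)&&(z\in\Omega).\label{eq:tail}
\end{align}
Taking $\Omega=\{k\}$ yields the following bound, which is trivial if $k\in L$:
\begin{equation}\label{eq:tail1}
\frac{G(i,k)\,G_L(k,j)}{G(k,k)}\le G(i,j)\,b_{ij}^L(k).
\end{equation}

For a $D\times D$ matrix $\Phi$, define a seminorm and an increment by
\[
|\Phi|_G=\max_{i,j:\,G(i,j)>0}\frac{|(G\Phi G)(i,j)|}{G(i,j)},\qquad
\nabla_L\Phi=G\Phi G-G^L\Phi G^L=G_L\Phi G+G^L\Phi G_L .
\]

\begin{lem}\label{lem:chain}
Let $\Phi$ be a random matrix, $p\ge6$, and $w$ a deterministic nonnegative measure on $D$. Suppose that, for all $L\subseteq D$ and $i,j\in D$,
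\begin{equation}\label{eq:hyp}
\|(\nabla_L\Phi)(i,j)\|_p^2\le G(i,j)^2\sum_{z\in D}w(z)\,b_{ij}^L(z).
\end{equation}
Then $G\Phi G$ almost surely vanishes wherever $G$ does, and $\big\||\Phi|_G\big\|_p\le24\sqrt{w(D)}$.
\end{lem}

\begin{proof}
Taking $L=\emptyset$ gives $\|(G\Phi G)(i,j)\|_p\le G(i,j)\sqrt{w(D)}$. This proves the first claim and settles the case $w=0$. Otherwise we may rescale so that $w(D)=1$.

For nonempty $L$, let $\phi(L)=\max_{i,j\in L}|(G\Phi G)(i,j)|/G(i,j)$. Then $\phi(D)=|\Phi|_G$, and $\|\phi(L)\|_p\le1$ if $|L|=1$. By \eqref{eq:cut},
\[
|G^L\Phi G^L|=|H_L(G\Phi G)H_L^*|\le\phi(L)\,H_LGH_L^*\le\phi(L)\,G,
\]
where the last step uses $H_LGH_L^*=G^LH_L^*\le GH_L^*\le G$. For any nonempty $L'$ it follows that
\[
\phi(L')\le\phi(L)+\max_{i,j\in L'}\frac{|(\nabla_L\Phi)(i,j)|}{G(i,j)}.
\]
Write $\beta_{ij}^L=\sum_zw(z)b_{ij}^L(z)$. Bound the $p$th power of the maximum by the sum of the $p$th powers, and use \eqref{eq:hyp}. Since the $\ell^{p/2}$ norm is at most the $\ell^3$ norm, we obtain
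\begin{equation}\label{eq:step}
\|\phi(L')\|_p\le\|\phi(L)\|_p+\Big(\sum_{i,j\in L'}(\beta_{ij}^L)^3\Big)^{1/6}.
\end{equation}

Suppose $|L'|\le2m$, and let $L$ consist of $m$ independent draws from $w$. Fix a path and $x>0$. If the head has $w$-mass greater than $x$, then $L$ misses the shortest initial segment of the path whose set of states has mass greater than $x$. This has probability at most $e^{-mx}$. The third moment of the mass of the head is therefore at most $6/m^3$. The same holds for the tail, so the third moment of the mass of their union is at most $48/m^3$.

Now $\beta_{ij}^L$ is an average of this mass over paths, under a law that does not depend on $L$. By Jensen's inequality, the sum in \eqref{eq:step} has expectation at most $4m^2\cdot48/m^3=192/m$. Hence there is a deterministic $L$ with $1\le|L|\le m$ and
\[
\|\phi(L')\|_p\le\|\phi(L)\|_p+(192/m)^{1/6}.
\]
Start from $L'=D$ and apply this with $m$ decreasing through the powers of two. We conclude that
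\[
\|\phi(D)\|_p\le1+192^{1/6}\sum_{r\ge0}2^{-r/6}<24.\qedhere
\]
\end{proof}

\subsection{The determinant expansion}
Fix $k_1,\dots,k_M\in D$, not necessarily distinct, and let $U$ be the $D\times[M]$ matrix with columns $e_{k_s}$. For an $[M]\times D$ matrix $\Xi$ with rows $\xi_s$, define
\[
A=\Xi GU,\qquad\Delta(\Xi)=\det(I-A),\qquad\Phi(\Xi)=U\adj(I-A)\,\Xi,
\]
where $\adj$ is the adjugate. Below, $J$ ranges over the nonempty subsets of $[M]$. Let $U_J$, $\Xi_J$ and $A_J$ be the corresponding columns, rows and principal submatrix, and put $\Phi_J=U_J\adj(A_J)\Xi_J$. For numbers $a_s$ we write $a_J=\prod_{s\in J}a_s$, with $a_\emptyset=1$.

\begin{lem}\label{lem:det}
(a) Both $\det A_J$ and $\Phi_J$ are linear in each row $\xi_s$ with $s\in J$, and
\[
\Delta(\Xi)=1+\sum_J(-1)^{|J|}\det A_J,\qquad\Phi(\Xi)=\sum_J(-1)^{|J|-1}\Phi_J .
\]
(b) Suppose that there are $a_s\geq 0$ such that, for every $s$ and every potential $h$,
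\begin{equation}\label{eq:as}
G(k_s,k_s)\,|\xi_sh|\le a_s\,h(k_s).
\end{equation}
Let $r=|J|$ and $\lambda_J=\sum_{s\in J}(\one_{\{k_s\}}+2\cdot\one_{\supp\xi_s})$. Then $|\det A_J|\le r^{r/2}a_J$ and, for all $L$, $i$ and $j$,
\begin{equation}\label{eq:coef}
|(\nabla_L\Phi_J)(i,j)|\le r^{(r+1)/2}a_J\,G(i,j)\sum_z\lambda_J(z)\,b_{ij}^L(z).
\end{equation}
\end{lem}

\begin{proof}
(a) The first identity is the expansion in principal minors, and it holds with any matrix in place of $G$. Replace $G$ by $G+yx$, for a column $y$ and a row $x$. By the rank one update formula for determinants, $\Delta$ changes by $-x\Phi y$ and $\det A_J$ changes by $x\Phi_Jy$. This proves the second identity. It also exhibits $x\Phi_Jy$ as a difference of two determinants, each of which is linear in every $\xi_s$ with $s\in J$.

(b) Let $h$ be a potential that is positive on $D$. Put $g_s=h(k_s)/G(k_s,k_s)$ and $A'(s,t)=A(s,t)g_t/g_s$. Applying \eqref{eq:as} to $G(\cdot,k_t)$, and then Lemma~\ref{lem:pot}(a), gives
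\[
|A'(s,t)|\le a_s\,\frac{G(k_s,k_t)\,h(k_t)}{G(k_t,k_t)\,h(k_s)}\le a_s .
\]
By Hadamard's inequality, $|\det A_J|=|\det A'_J|\le r^{r/2}a_J$. Applied to the minor with row $s$ and column $t$ deleted, the same inequality gives
\[
|\adj(A_J)(t,s)|\,g_s/g_t=|\adj(A'_J)(t,s)|\le r^{(r-1)/2}a_{J\setminus\{s\}}.
\]
For fixed $s$, take $h=G(e_{k_s}+\eta\one)$ and let $\eta\downarrow0$. We obtain
\begin{equation}\label{eq:adj}
|\adj(A_J)(t,s)|\le r^{(r-1)/2}a_{J\setminus\{s\}}\,\frac{G(k_t,k_s)}{G(k_t,k_t)}.
\end{equation}

We bound the two parts of $\nabla_L\Phi_J$ separately, writing $b=b_{ij}^L$. The first is
\[
(G_L\Phi_JG)(i,j)=\sum_{s,t\in J}G_L(i,k_t)\,\adj(A_J)(t,s)\,\xi_sG(\cdot,j).
\]
By \eqref{eq:as} and \eqref{eq:adj}, the $(s,t)$ term is at most $r^{(r-1)/2}a_J$ times
\[
\frac{G_L(i,k_t)}{G(k_t,k_t)}\,\frac{G(k_t,k_s)G(k_s,j)}{G(k_s,k_s)}\le\frac{G_L(i,k_t)\,G(k_t,j)}{G(k_t,k_t)}\le G(i,j)\,b(k_t)
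\]
in absolute value. Here we used Lemma~\ref{lem:pot}(a) and \eqref{eq:head}.

The second part is
\[
(G^L\Phi_JG_L)(i,j)=\sum_{s,t\in J}G^L(i,k_t)\,\adj(A_J)(t,s)\,\xi_sG_L(\cdot,j).
\]
By $G^L\le G$, \eqref{eq:adj} and Lemma~\ref{lem:pot}(a), the absolute value of the $(s,t)$ term is at most
\[
r^{(r-1)/2}a_{J\setminus\{s\}}\,G(i,k_s)\,|\xi_sG_L(\cdot,j)|.
\]
For any potential $h$, \eqref{eq:as} and Lemma~\ref{lem:pot}(a) give $G(i,k_s)|\xi_sh|\le a_sh(i)$. The column $G_L(\cdot,z)$ is the difference of the potentials $G(\cdot,z)$ and $G^L(\cdot,z)$, so
\[
G(i,k_s)\,|\xi_sG_L(\cdot,z)|\le2a_sG(i,z)\qquad(z\in D).
\]
Now use \eqref{eq:last} and \eqref{eq:tail} with $\Omega=\supp\xi_s\setminus L$:
\[
G(i,k_s)\,|\xi_sG_L(\cdot,j)|\le2a_s\sum_{z\in\Omega}G(i,z)H^*_{L\cup\Omega}(z,j)\le2a_sG(i,j)\sum_{z\in\supp\xi_s}b(z).
\]
Summing both parts over $s,t\in J$ proves \eqref{eq:coef}.
\end{proof}

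\subsection{The finite sample bounds}
We use the hypercontractive inequality of \citet{Bon70}. If $\zeta_1,\dots,\zeta_M$ are independent uniform signs, $p\ge2$, and the $c_J$ are real, then
\begin{equation}\label{eq:bonami}
\Big\|\sum_Jc_J\zeta_J\Big\|_p^2\le\sum_J(p-1)^{|J|}c_J^2,\qquad\text{where }\zeta_J=\prod_{s\in J}\zeta_s .
\end{equation}

\begin{proof}[Proof of \eqref{eq:main} and \eqref{eq:gauss} in Theorem \ref{thm:main}]
In Steps 1 and 2 we condition on the starting states $k_1,\dots,k_M$ and assume that every $M_k\ge1$. A superscript $s$ refers to the $s$th trajectory.

\medskip\noindent\emph{Step 1: reduction to polynomials.}
Let $\xi_s=(e_{Y^s}^{\mathsf T}-K(k_s,\cdot))/M_{k_s}$, where $e_{Y^s}=0$ if $Y^s\notin D$. These rows are independent and centered, and $\tilde K-K=U\Xi$. Define
\[
\rho=\max_{i,j:\,u_j(i)>0}\frac{|(G(\tilde B-B))(i,j)|}{u_j(i)},\qquad
Z=|\Delta(\Xi)-1|+|\Phi(\Xi)|_G+\rho .
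\]
We claim that, almost surely,
\begin{equation}\label{eq:Z}
Z\le\eps/4\quad\Longrightarrow\quad\err\le\eps .
\end{equation}
If $Z\le\eps/4$, then $\det G\,\det(I-\tilde K)=\det(I-GU\Xi)=\Delta(\Xi)\ge3/4$. So $\tilde G=(I-\tilde K)^{-1}$ exists, and the Woodbury identity gives
\[
\tilde G-G=GU(I-A)^{-1}\Xi G=\frac{G\,\Phi(\Xi)\,G}{\Delta(\Xi)}.
\]
Almost surely, $\tilde K$ and $\tilde B$ vanish wherever $K$ and $B$ do. Hence $\tilde G$, which is a polynomial in $\tilde K$, vanishes wherever $G$ does, and $G\tilde B$ vanishes wherever $GB$ does. Therefore $|\tilde G-G|\le(\eps/3)G$ and $|G\tilde B-GB|\le(\eps/4)GB$ in every entry. Since $\tilde B\ge0$,
\[
|\tilde G\tilde B-GB|\le\frac\eps3G\tilde B+\frac\eps4GB\le\eps\,GB .
\]
Multiplying by any $R\ge0$ proves \eqref{eq:Z}.

\medskip\noindent\emph{Step 2: a moment bound.}
Take an independent second sample with the same starting states, and mark its quantities with primes. For $p\ge6$ put
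\[
a_s=\frac{\Gamma^s+\Gamma'^s}{M_{k_s}},\qquad W_p=\sum_Jp^{|J|}\,|J|^{|J|+3}\,a_J^2 .
\]
We show that
\begin{equation}\label{eq:moment}
\|Z\|_q\le169\,\big\|W_p^{1/2}\big\|_q\qquad(1\le q\le p).
\end{equation}
By Lemma~\ref{lem:det}(a), $\Delta$ and $\Phi$ are affine in each row. The rows of $\Xi'$ are independent and centered. Averaging $\Delta(\Xi-\Xi')$, $\Phi(\Xi-\Xi')$ and $\tilde B-\tilde B'$ over the second sample therefore gives $\Delta(\Xi)$, $\Phi(\Xi)$ and $\tilde B-B$. By Jensen's inequality, replacing $\Xi$ by $\Xi-\Xi'$ and $\tilde B-B$ by $\tilde B-\tilde B'$ can only increase the $L^q$ norm of each of the three terms of $Z$.

Exchanging the $s$th trajectories of the two samples preserves their joint law and reverses the sign of the $s$th difference. We may thus multiply the $s$th difference by an independent sign $\zeta_s$. We now hold both samples fixed, and bound the three resulting terms in $L^p$ of the signs.

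The row $\xi_s-\xi'_s=(e_{Y^s}-e_{Y'^s})^{\mathsf T}/M_{k_s}$ has at most two nonzero entries. It satisfies \eqref{eq:as}, by Lemma~\ref{lem:pot}(b). Let $A_J$, $\Phi_J$ and $\lambda_J$ be formed from these rows.

The first term is $|\sum_J(-1)^{|J|}\zeta_J\det A_J|$. By Lemma~\ref{lem:det}(b) and \eqref{eq:bonami}, its norm is at most $W_p^{1/2}$.

The second term is $|\sum_J(-1)^{|J|-1}\zeta_J\Phi_J|_G$. The measure $\lambda_J$ has mass at most $5|J|$, and $b_{ij}^L\le1$. Squaring \eqref{eq:coef} and applying \eqref{eq:bonami} therefore verifies \eqref{eq:hyp} with
\[
w=5\sum_Jp^{|J|}\,|J|^{|J|+2}a_J^2\,\lambda_J,\qquad w(D)\le25W_p .
\]
By Lemma~\ref{lem:chain}, the norm of the second term is at most $120\,W_p^{1/2}$.

For the third term, recall that $N_j^s=\theta_j^su_j(k_s)/G(k_s,k_s)$. After the signs are inserted, column $j$ of $G(\tilde B-\tilde B')$ is $G\Psi_ju_j=(G\Psi_jG)Be_j$, where
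\[
\Psi_j=\sum_s\zeta_s\,\psi_{sj}\,\frac{e_{k_s}e_{k_s}^{\mathsf T}}{G(k_s,k_s)},\qquad
\psi_{sj}=\frac{\theta_j^s-\theta_j'^s}{M_{k_s}}.
\]
By \eqref{eq:head} and \eqref{eq:tail1}, for all $i,i',k\in D$,
\[
0\le\frac{(\nabla_L(e_ke_k^{\mathsf T}))(i,i')}{G(k,k)}\le2\,G(i,i')\,b_{ii'}^L(k).
\]
So by \eqref{eq:bonami}, $\Psi_j$ satisfies \eqref{eq:hyp} with $w=4p\sum_s\psi_{sj}^2\one_{\{k_s\}}$. Since $B\ge0$, the third term is at most $\max_j|\Psi_j|_G$. Lemma~\ref{lem:chain} and the bound $\sum_j\psi_{sj}^2\le a_s^2$ give
\[
\Big\|\max_j|\Psi_j|_G\Big\|_p^2\le\sum_j\big\||\Psi_j|_G\big\|_p^2\le48^2\,p\sum_sa_s^2\le48^2\,W_p .
\]
Because $q\le p$, all three bounds also hold in $L^q$ of the signs. Taking $L^q$ norms over the samples and adding proves \eqref{eq:moment}.

We will use two elementary estimates, valid for $x_s\ge0$ and $0\le y\le1/2$:
\begin{equation}\label{eq:sym}
r^r\sum_{|J|=r}x_J\le\frac{r^r}{r!}\Big(\sum_sx_s\Big)^r\le\Big(e\sum_sx_s\Big)^r,\qquad\sum_{r\ge1}r^3y^r\le52y .
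\end{equation}

\medskip\noindent\emph{Step 3: proof of \eqref{eq:main}.}
Still conditioning on the starting states, put
\[
v=\sum_s\E[a_s^\gamma]\le4\sum_{k\in D}M_k^{1-\gamma}\,\E_k[\Gamma^\gamma].
\]
The map $x\mapsto x^{\gamma/2}$ is subadditive, the coefficients in $W_6$ are at least one, and the $a_s$ are independent. If $6ev\le1/2$, then \eqref{eq:sym} gives
\[
\E\big[W_6^{\gamma/2}\big]\le\sum_J6^{|J|}|J|^{|J|+3}\prod_{s\in J}\E[a_s^\gamma]\le\sum_{r\ge1}r^3(6ev)^r\lesssim v .
\]
By \eqref{eq:Z}, \eqref{eq:moment} with $p=6$ and $q=\gamma$, and Markov's inequality, the conditional probability that $\err>\eps$ is $\lesssim v/\eps^\gamma$. The same bound is trivial if $6ev>1/2$.

It remains to average over the starting states. Each $M_k$ is binomial with mean $m_k=M\mu(k)$, so $\E[1/(M_k+1)]\le1/m_k$. By Jensen's inequality,
\[
\E\big[M_k^{1-\gamma};\,M_k\ge1\big]\le\E\Big[\Big(\frac2{M_k+1}\Big)^{\gamma-1}\Big]\le2m_k^{1-\gamma}.
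\]
Also $\prob[M_k=0]\le e^{-m_k}\le\min\{1,1/m_k\}\le m_k^{1-\gamma}$. Since $\Gamma\ge1$, summing over $k$ gives
\[
\prob[\err>\eps]\lesssim\eps^{-\gamma}\sum_{k\in D}m_k^{1-\gamma}\,\E_k[\Gamma^\gamma],
\]
which is \eqref{eq:main}.

\medskip\noindent\emph{Step 4: proof of \eqref{eq:gauss}.}
Define $x$ by $1/x=\sum_k\bar\Gamma_k^2/m_k$, and let $p=x\eps^2/C_1$ for a large universal constant $C_1\geq 16$. If $p<6$, then \eqref{eq:gauss} is trivial once $C_0\ge\max\{C_1,e^6\}$. So assume $p\ge6$.

Since $\bar\Gamma_k\ge1$, we have $\sum_k1/m_k\le1/x$, and in particular every $m_k\ge x$. By the Chernoff bound, the probability that some $M_k<m_k/2$ is at most
\[
\sum_ke^{-m_k/8}\le e^{-x/16}\sum_k\frac{16}{m_k}\le\frac{16}x\,e^{-x/16}\le e^{-p}.
\]
Condition on starting states for which every $M_k\ge m_k/2$. Then $\sum_sa_s^2\le8/x$. If $C_1\ge16e$, \eqref{eq:sym} gives
\[
W_p\le\sum_{r\ge1}r^3\Big(\frac{8e\eps^2}{C_1}\Big)^r\le\frac{416\,e\,\eps^2}{C_1}.
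\]
For $C_1$ large enough, \eqref{eq:moment} with $q=p$ yields $\|Z\|_p\le\eps/(4e)$. By \eqref{eq:Z} and Markov's inequality, $\err>\eps$ has conditional probability at most $e^{-p}$. Altogether $\prob[\err>\eps]\le2e^{-p}$, which proves \eqref{eq:gauss}.
\end{proof}

\end{document}
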